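# Approximation Thresholds for Aggregating Acyclic CP-Nets over All Outcome Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider merging $t$ acyclic binary CP-nets into one acyclic CP-net when disagreement is measured on all outcome pairs, not only on swaps. A pair ordered in opposite ways costs $1$, and a pair ordered by only one of two CP-nets costs $p$. For every fixed $t\ge3$ and every $p$ in the metric range $[1/2,1]$, we determine the approximability of this problem exactly, under standard complexity assumptions. Returning the first input gives ratio $t-1$, and no deterministic polynomial-time algorithm achieves a smaller constant unless P = NP. Returning a random input gives expected ratio $2-2/t$, and no randomized polynomial-time algorithm achieves a smaller constant unless NP = RP. Both lower bounds hold for every $p\in(0,1]$, even if the inputs differ in a single conditional preference table and have polynomial-time dominance tests. For $p=0$ and $n$ attributes, the same assumptions exclude the ratio $2^{n^{1-\varepsilon}}$ already for two inputs.

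## 1 Introduction

A Conditional Preference Network (CP-net; Boutilier et al. 2004) describes a preference order over exponentially many outcomes through local statements, such as "with fish, I prefer white wine to red wine." These statements directly order the *swaps*, that is, the pairs of outcomes that differ in one attribute. All other preferences follow by transitivity. A CP-net meant to represent a group should be close to the members' CP-nets in the orders they entail.

Ali, Yang, and Zilles (2024) accordingly begin with the objective of minimizing the number of outcome pairs on which the aggregate and the inputs disagree. They set it aside for two reasons: comparing two outcomes (*dominance testing*) is NP-hard, and it is unclear how to count pairs that a CP-net leaves unordered. Following Ali et al. (2021), they study disagreement on swaps instead.

This paper returns to the original objective, with complete acyclic binary CP-nets as inputs and outputs. To cover the different ways of counting, we charge $1$ for a reversed pair and $p\in[0,1]$ for a pair that exactly one of two CP-nets orders. For a fixed number $t$ of inputs over $n$ attributes, we obtain the following bounds on the best polynomial-time approximation ratio. The lower bounds assume P ≠ NP in the deterministic column and NP ≠ RP in the randomized column.

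| Penalty | Deterministic | Randomized |
|---|---|---|
| $1/2\le p\le1$, $t\ge3$ | exactly $t-1$ | exactly $2-2/t$ |
| $0<p<1/2$, $t\ge3$ | from $t-1$ to $\frac{t-1}{2p}$ | from $2-\frac2t$ to $\frac{1-1/t}{p}$ |
| $p=0$, $t\ge2$ | from $2^{n^{1-\varepsilon}}$ to $2^{O(n)}$ | from $2^{n^{1-\varepsilon}}$ to $2^{O(n)}$ |

The upper bounds come from a fixed dictator and a random dictator. In the first row, then, no efficient algorithm has a better worst-case guarantee than one that never examines the preferences.

Randomization also makes a provable difference. For $p>0$ and unbounded $t$, a random dictator has constant expected ratio, while a deterministic algorithm cannot guarantee even the fourth root of the input size unless P = NP.

The lower bounds for $p>0$ hold on inputs that share a topological order, agree on all conditional preference tables (CPTs) but one, and have polynomial-time dominance tests. So the obstacle is not the comparison of outcomes. It is the difficulty of telling how many comparisons depend on a given CPT rule.

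Our main construction creates $t$ demands, where demand $s$ is supported by all inputs except the $s$-th. Every acyclic CP-net must give up one demand, or suffer an equally large loss elsewhere. The number of pairs at stake in demand $s$ is a weighted count of the vertex covers of a graph. An algorithm that beats dictatorship must tend to avoid giving up the heaviest demand, and this is enough to solve SAT.

## 2 Related Work

The closest work is that of Ali et al. (2021) and Ali, Yang, and Zilles (2024) on the swap objective. The former show that optimal aggregates can have exponential size. The latter analyze the best input CPT, which is a 2-approximation, and an improvement that optimizes over each input parent set. We are not aware of earlier inapproximability results for aggregating CP-nets over all outcome pairs.

The distance we use was adapted to CP-nets by Loreggia et al. (2018), from the Kendall tau distance with penalty of Fagin et al. (2006). Their work concerns the distance between two given CP-nets. Other approaches to group preferences vote sequentially along a common attribute order (Lang 2007), or keep all inputs and vote on queries (Rossi, Venable, and Walsh 2004; Lukasiewicz and Malizia 2019).

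For explicitly listed total orders, our objective is Kemeny's. It is NP-hard to optimize for three voters (Peters 2026; Madarasi 2026), but has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007). Brandenburg, Gleißner, and Hofmeier (2011) study related objectives for explicit partial orders. In binary aggregation, Endriss and Grandi (2014) show that rules confined to returning an input cannot beat the ratio 2. Meir, Sandomirskiy, and Tennenholtz (2020) show that the majority of $k$ random voters improves the random dictator's ratio to $1+O(1/\sqrt k)$. Our lower bounds allow any acyclic CP-net as output, and so rule out a comparable improvement here.

We borrow two tools from complexity theory. Lemma 2 is the pruning argument from the study of P-selective and membership comparable sets (Selman 1979; Beigel, Kummer, and Stephan 1995; Ogihara 1995; Agrawal and Arvind 1996). The graph blow-up in Lemma 11 is the standard way to make approximate counting of independent sets hard (Sinclair 1993).

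## 3 Preliminaries

A CP-net $N$ over $n$ binary attributes assigns to each attribute $X$ a parent set $Pa(N,X)$ and a CPT. For each assignment to the parents, called a *context*, the CPT has one rule stating which value $X$ *prefers*. All our CP-nets are complete in this sense, and they are *acyclic*: the parent relation has a topological order.

An *outcome* $x$ assigns values to all attributes, and $x_S$ is its restriction to the set $S$. We compare bit vectors componentwise, and $|b|$ is the number of ones in $b$. An *improving flip* changes one attribute to the value it currently prefers. We write
$$R(N)=\{(x,y): \text{a nonempty sequence of improving flips leads from } x \text{ to } y\}.$$
This is a strict partial order (Boutilier et al. 2004). Part (a) of the next lemma is a standard observation going back to the same paper.

**Lemma 1.** *Let $N$ be an acyclic CP-net over $n$ attributes, with a fixed topological order.*

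*(a) Suppose $(x,y)\in R(N)$, and $x,y$ agree on all attributes preceding $X$. If $x_X\ne y_X$, then $X$ prefers $y_X$ at $x$.*

*(b) At least $3^n$ pairs $(x,y)$ satisfy $x=y$ or $(x,y)\in R(N)$.*

*Proof.* (a) Take an improving sequence from $x$ to $y$. Among the attributes it flips, the first in topological order has constant parents. It is therefore flipped exactly once, to its preferred value, and $x,y$ differ on it. This attribute must be $X$.

(b) Remove a childless attribute and use induction. Each pair of the smaller CP-net extends in three ways: the removed attribute stays $0$, stays $1$, or is flipped to its preferred value in the last step. ∎

### Problem Formulation

Fix $p\in[0,1]$. Let $K_p(N,N')$ be the number of unordered outcome pairs that $N$ and $N'$ order in opposite ways, plus $p$ times the number that exactly one of them orders. Then
$$K_p(N,N')\ \ge\ p\,|R(N')\setminus R(N)|. \tag{1}$$
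We study the following problem.

- **Input:** a tuple $T=(N_1,\dots,N_t)$ of acyclic CP-nets over the same attributes. Its size $\|T\|$ is the total number of rules.
- **Desired output:** an acyclic CP-net $N$ over these attributes that minimizes $F_T(N)=\sum_{s=1}^tK_p(N,N_s)$.

The minimum is denoted $\mathrm{OPT}$. It is positive if two inputs disagree on a swap. An algorithm has *ratio* $\rho$ if its output satisfies $F_T(N)\le\rho\cdot\mathrm{OPT}$ on every instance. For a randomized algorithm, this must hold in expectation, and every run must take polynomial time.

### Eliminating Formulas

An *eliminator* is a polynomial-time algorithm that receives 3-CNF formulas $\varphi_1,\dots,\varphi_t$ with $m$ clauses each and names an index. It has *error* at most $\pi$ if, for all sufficiently large $m$, the following holds: whenever $\varphi_s$ is the only satisfiable formula, it names $s$ with probability at most $\pi$. Random guessing has error $1/t$.

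**Lemma 2.** *(a) If $t\ge2$ is a constant or a fixed power of $m$, and some deterministic eliminator has error $0$, then P = NP.*

*(b) If $t\ge2$ and $\theta>0$ are constants, and some randomized eliminator has error at most $1/t-\theta$, then NP = RP.*

*Proof.* Let $\varphi$ be a 3-CNF formula, and let $m$ be at least its number of clauses plus its number of variables. For a partial assignment $u$, let $\varphi^u$ be $\varphi$ together with clauses forcing $u$, padded to $m$ clauses by repetition.

For $i=0,1,\dots$ we maintain a list of fewer than $t$ assignments to the first $i$ variables. The invariant is that, if $\varphi$ is satisfiable, then so is $\varphi^u$ for some listed $u$. To advance, extend each listed assignment in both ways. While at least $t$ assignments remain, give $t$ of their formulas to the eliminator and delete the assignment it names.

A deletion violates the invariant only if the named formula is the only satisfiable one. In (a) this never happens. At the end, accept if a listed assignment satisfies $\varphi$.

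In (b), call the eliminator $O(\theta^{-2}\log m)$ times per deletion and delete the assignment named most often. Its frequency is at least $1/t$. By Hoeffding's inequality, each of the at most $tm$ deletions violates the invariant with probability at most $1/(3tm)$. An unsatisfiable formula is never accepted. ∎

## 4 Swap Optima and Input CP-Nets as Approximate Solutions

A natural first attempt is to optimize the swap objective and hope that the remaining pairs follow. This can fail by an exponential factor.

**Proposition 3.** *Let $p>0$. For every $k\ge1$, there are three CP-nets over $3k+1$ attributes, with at most one parent per attribute, whose swap-optimal aggregate $M$ satisfies $F_T(M)\ge\frac p4\big((4/3)^k-3\big)\mathrm{OPT}$.*

*Proof.* Take an attribute $X$ that prefers $1$, and three groups of $k$ further attributes. In $N_j$, group $j$ always prefers $1$, and the other two groups prefer the value of $X$. The swap optimum $M$ follows the majority, so in $M$ all three groups prefer the value of $X$.

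The set $R(M)$ contains all $64^k$ pairs with $x_X=0$ and $y_X=1$. On the other hand, $|R(N_j)|\le2\cdot27^k+48^k\le3\cdot48^k$. Hence $F_T(M)\ge3p(64^k-3\cdot48^k)$ by (1), while $\mathrm{OPT}\le F_T(N_1)\le12\cdot48^k$. ∎

Both algorithms of Ali, Yang, and Zilles (2024), applied attribute by attribute, return $M$ on this instance. Returning an entire input is safer, by a well-known metric argument.

**Proposition 4.** *Let $t\ge2$ and $p\in[1/2,1]$. Returning $N_1$ has ratio $t-1$, and returning a uniformly random input has ratio $2-2/t$. For $0<p<1/2$, these bounds hold after division by $2p$. For $p=0$, every input is within a factor $t4^n$ of $\mathrm{OPT}$.*

*Proof.* On a single pair, the three possible verdicts have mutual distances $1,p,p$. So $K_p$ satisfies the triangle inequality when $p\ge1/2$. Let $N^*$ be optimal and put $d_s=K_p(N^*,N_s)$. Then
$$F_T(N_1)\le\sum_{s\ne1}(d_1+d_s)\le(t-1)\mathrm{OPT},\qquad \frac1t\sum_iF_T(N_i)\le\frac1t\sum_i\sum_{s\ne i}(d_i+d_s)=\Big(2-\frac2t\Big)\mathrm{OPT}.$$
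For $0<p<1/2$, use $2pK_{1/2}\le K_p\le K_{1/2}$. For $p=0$, either all inputs agree on all swaps and have cost $0$, or $\mathrm{OPT}\ge1$. ∎

## 5 Optimality of Dictatorship

Our main result matches the first two bounds of Proposition 4.

**Theorem 5.** *Fix $p\in(0,1]$ and $\varepsilon>0$.*

*(a) For every fixed $t\ge3$, no deterministic polynomial-time algorithm has ratio $t-1-\varepsilon$, unless P = NP.*

*(b) For every fixed $t\ge3$, no randomized polynomial-time algorithm has ratio $2-2/t-\varepsilon$, unless NP = RP.*

*(c) If $t$ is part of the input, no deterministic polynomial-time algorithm has ratio $\|T\|^{1/4}$, unless P = NP.*

*All three statements hold on a family of instances in which the inputs share a topological order, differ in the CPT of only one attribute, have $O(\log t)$ parents per attribute, and admit polynomial-time dominance tests. The output may be any acyclic CP-net.*

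We first define the instances. Lemmas 7 and 8 describe the orders they entail, Lemma 9 bounds the cost of every possible output, and Lemma 11 supplies the gap. Dominance testing is treated in the appendix.

### The Instances

Let $t\ge3$ and $\delta\in(0,1)$, and let $\Gamma_1,\dots,\Gamma_t$ be graphs on the vertex set $\{1,\dots,q\}$, where $q\ge2$. Let $h$ be least with $\binom{2h}{h}\ge t$. Then $h=O(\log t)$ and $4^h=O(t\log t)$. Fix distinct vectors $c_1,\dots,c_t\in\{0,1\}^{2h}$ with $|c_s|=h$. No two of them are comparable.

**Definition 6.** The CP-nets $N_1,\dots,N_t$ have three layers of attributes.

*Top layer.* This is $A=B\cup\{V\}$, where $B$ consists of $2h$ attributes that always prefer $1$. In $N_j$, the attribute $V$ prefers $1$ if and only if $j<t$ and $x_B=c_j$. This is the only CPT that depends on $j$.

We write a *top state* as $x_A=(x_B,x_V)$ and define
$$D=\{(b,1):|b|<h\},\qquad U=\{(b,0):|b|\ge h,\ b\notin\{c_1,\dots,c_{t-1}\}\}.$$
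The $t$ *demands* are the pairs of top states $(a_s,a_s')$ given by
$$a_s=(c_s,1),\quad a_s'=(c_s,0)\quad\text{for } s<t,\qquad a_t=(\mathbf 0,0),\quad a_t'=(\mathbf 1,1).$$
None of these states lies in $D\cup U$.

*Middle layer.* This consists of a set $Z$ of $2h$ attributes, an attribute $C$, and a set $G=\{G_1,\dots,G_q\}$. Each of them prefers $0$ if $x_A\in D$, and prefers $1$ otherwise. We identify $x_G$ with a set of vertices. An outcome $x$ is

- *idle* if $x_Z=\mathbf 0$ and $x_C=0$;
- an *$s$-start* if $(x_A,x_Z,x_C)=(a_s,c_s,0)$;
- an *$s$-finish* if $(x_A,x_Z,x_C)=(a_s',c_s,1)$.

*Leaves.* There are $g=2+\binom q2$ groups of $\ell$ childless attributes: $L_0$, $L_1$, and one group $L_e$ for each two-element set $e$ of vertices. Their preferences are given by the first of the following cases that applies.

1. If $x_A\in D$, all leaves prefer $1$.
2. If $x$ is idle, all leaves prefer $0$.
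3. If $x_A\in U$, all leaves prefer $1$.
4. Otherwise, $L_0$ prefers $1$. The group $L_1$ prefers $1$ if and only if $x$ is an $s$-start for some $s$. The group $L_e$ prefers $1$ if and only if $x$ is an $s$-finish for some $s$, and either $e$ is not an edge of $\Gamma_s$ or $e$ meets $x_G$.

There are $n_0=4h+2+q$ attributes other than leaves. We let $\ell$ be least with
$$2g\,(3/4)^\ell\,4^{n_0}\le p\delta/t. \tag{2}$$

Every attribute has at most $4h+4$ parents. For fixed $p$ and $\delta$ we have $\ell=O(q+\log t)$, so the instance can be built in time polynomial in $t$ and $q$. The swap objective is trivial here, since $N_t$ follows the majority on every swap.

### The Orders Entailed by the Inputs

The top layer has no parents outside itself, so its improving flips can be studied separately.

**Lemma 7.** *In the top layer of $N_j$, the following hold.*

*(a) No improving flip enters $D$ from outside, and none leaves $U$.*

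*(b) If $b\le b'$, and $(b,\alpha)\in D$ or $(b',\alpha')\in U$, then $(b',\alpha')$ is reachable from $(b,\alpha)$.*

*(c) The state $a_s'$ is reachable from $a_s$ if and only if $j\ne s$.*

*(d) If $j\ne s$, then every improving flip into $a_s$ comes from $D$, and every improving flip out of $a_s'$ leads into $U$.*

*Proof.* The attributes in $B$ only rise, and $V$ prefers $0$ except in the context $c_j$ when $j<t$. This gives (a).

For (b), if $(b,\alpha)\in D$, first lower $V$ if necessary and then raise $B$. If $(b',\alpha')\in U$, do the same in the opposite order.

For (c) with $s<t$, the attributes in $B$ must stay at $c_s$, where $V$ can fall exactly if $j\ne s$. For $s=t$, the attribute $V$ must rise. This is impossible in $N_t$, and is possible in $N_j$ for $j<t$ by passing through $c_j$.

For (d) with $s<t$, the predecessors of $a_s$ have the form $(b,1)$ with $|b|=h-1$. The successors of $a_s'$ have the form $(b,0)$ with $|b|=h+1$. For $s=t$, the only predecessor is $(\mathbf 0,1)$ and the only successor is $(\mathbf 1,0)$. ∎

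Call a pair $(x,y)$ *typical* if every group of leaves contains both a leaf with values $(0,1)$ in $(x,y)$ and a leaf with values $(1,0)$. This property is symmetric in $x$ and $y$. We distinguish the following forms of pairs.

- **Form I:** $x_A\in D$, $y_A\notin D$, and $x_B\le y_B$.
- **Form II:** $x_A\notin D$, $y_A\in U$, $x_B\le y_B$, $x_G\le y_G$, $x$ is idle, and $y$ is not idle.
- **Form III$_s$:** $x_A=a_s$, $y_A=a_s'$, $x$ is idle, $y_Z\ge c_s$, $y_C=1$, $x_G\le y_G$, and $y_G$ is a vertex cover of $\Gamma_s$.

The forms are mutually exclusive, and none of them constrains the leaves.

**Lemma 8.** *Every pair of form I, of form II, or of form III$_s$ with $s\ne j$ belongs to $R(N_j)$. Every typical pair in $R(N_j)$ has one of these forms.*

*Proof.* We first give the improving sequences.

*Form I.* Set all leaves to $1$ and all middle attributes to $0$. Move the top layer to $y_A$, using Lemma 7(b). The outcome is now idle and its top state is outside $D$. Lower the leaves to their values in $y$, and then raise the middle attributes to theirs.

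*Form II.* Set all leaves to $0$. Move the top layer to $y_A$, using Lemma 7(b), and raise the middle attributes to their values in $y$. Case 3 now applies, so the leaves can be raised to their values in $y$.

*Form III$_s$.* Set all leaves to $0$. Raise $Z$ to $c_s$, which produces an $s$-start, and raise $L_0$ and $L_1$ to their values in $y$. Move the top layer to $a_s'$, using Lemma 7(c). Raise $G$ to $y_G$ and $C$ to $1$. This produces an $s$-finish at which every $L_e$ prefers $1$. Raise these groups to their values in $y$, and finally raise $Z$ to $y_Z$.

Conversely, consider an improving sequence from $x$ to $y$, where $(x,y)$ is typical. Clearly $x_B\le y_B$. Some leaf falls, so the sequence visits a top state outside $D$. By Lemma 7(a), $y_A\notin D$. If $x_A\in D$, the pair has form I.

Otherwise the sequence avoids $D$, so middle attributes only rise. A leaf of $L_0$ falls, so some outcome in the sequence is idle, and hence $x$ is idle. A leaf of $L_0$ rises, so some outcome is not idle, and hence $y$ is not idle. If $y_A\in U$, the pair has form II.

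Otherwise the sequence also avoids $U$. A leaf of $L_1$ rises, so the sequence contains an $s$-start for some $s$. For each $e$, a leaf of $L_e$ rises at an $s_e$-finish for some $s_e$. Since $Z$ only rises and the vectors $c_1,\dots,c_t$ are pairwise incomparable, $s_e=s$ for all $e$. Thus $y_Z\ge c_s$ and $y_C=1$. Since $G$ only rises, $y_G$ meets every edge of $\Gamma_s$.

Since $C$ only rises, the $s$-start comes before the $s$-finishes. So $s\ne j$, by Lemma 7(c). Finally, the sequence avoids $D\cup U$, so Lemma 7(d) gives $x_A=a_s$ and $y_A=a_s'$. The pair has form III$_s$. ∎

Let $E_s$ be the set of typical pairs of form III$_s$. These are the pairs at stake in demand $s$. Counting them gives
$$|E_s|=\Lambda\,\omega(\Gamma_s),\qquad\text{where}\quad\omega(\Gamma)=\sum_{S\text{ a vertex cover of }\Gamma}2^{|S|}. \tag{3}$$
Here $\Lambda$ is $2^h$, the number of choices for $y_Z$, times the number of typical value patterns on the leaves. It does not depend on $s$.

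At most a fraction $2g(3/4)^\ell\le1/2$ of the $4^{g\ell}$ leaf patterns is atypical, so $\Lambda\ge4^{g\ell}$. By (2), for every $s$,
$$\#\{\text{atypical pairs}\}\ \le\ (p\delta/t)\,4^{g\ell}\ \le\ (p\delta/t)\,|E_s|. \tag{4}$$

### Bounds on the Objective

The next lemma applies to every acyclic output, whatever its parent sets and topological order.

**Lemma 9.** *Given any acyclic CP-net $N$ over the attributes of Definition 6, one can compute in polynomial time an index $\sigma(N)$ such that $F_T(N)\ge p(t-1)|E_{\sigma(N)}|$.*

*Proof.* By (1), it suffices to find $|E_{\sigma(N)}|$ pairs that lie outside $R(N)$ and are entailed by at least $t-1$ inputs. Fix a topological order of $N$, and let $X$ be its first attribute outside $B$. Then $Pa(N,X)\subseteq B$.

*Case 1: $X\ne V$.* Let $\beta$ be the value that $X$ prefers in $N$ when $x_B=\mathbf 0$. Consider all pairs with
$$x_A=(\mathbf 0,1),\qquad y_A=(\mathbf 0,0),\qquad x_X=\beta,\qquad y_X=1-\beta.$$
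They have form I, so all inputs entail them. By Lemma 1(a), none is in $R(N)$. There are $4^{n-|A|-1}$ of them. This is at least $|E_1|$, because the pairs in $E_1$ have prescribed values on $A\cup\{C\}$. Put $\sigma(N)=1$.

*Case 2: $X=V$, and $V$ always prefers $0$ in $N$.* Then $V$ never rises, so $E_t$ is disjoint from $R(N)$. All inputs other than $N_t$ entail $E_t$. Put $\sigma(N)=t$.

*Case 3: $X=V$, and $V$ prefers $1$ in $N$ when $x_B=b$, for some $b$.* By Lemma 1(a), $R(N)$ contains no pair with $x_A=(b,1)$ and $y_A=(b,0)$.

If $b=c_s$ for some $s<t$, this excludes all of $E_s$, which every input other than $N_s$ entails. Put $\sigma(N)=s$.

Otherwise, replace the top states of each pair in $E_1$ by $(b,1)$ and $(b,0)$. The resulting $|E_1|$ pairs have form I if $|b|<h$, and form II if $|b|\ge h$. All inputs entail them, and $N$ entails none. Put $\sigma(N)=1$. ∎

Call $s$ *dominant* if $\omega(\Gamma_j)\le(\delta/t)\,\omega(\Gamma_s)$ for all $j\ne s$.

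**Lemma 10.** *If $s$ is dominant, then $0<\mathrm{OPT}\le p(1+3\delta)|E_s|$.*

*Proof.* The inputs disagree on a swap, so $\mathrm{OPT}>0$.

Let $i\ne j$. By Lemma 8, the typical pairs in the symmetric difference of $R(N_i)$ and $R(N_j)$ are exactly those in $E_i\cup E_j$. If $(x,y)\in E_i$, then the reversed pair $(y,x)$ has none of the listed forms, because $y_A\notin D$ and $y$ is not idle. So $N_i$ leaves this pair unordered, and it costs $p$. The same applies to $E_j$. With (4), we obtain
$$K_p(N_i,N_j)\le p\big(|E_i|+|E_j|\big)+(p\delta/t)|E_s|.$$

Fix $i\ne s$ and sum over $j\ne i$. Of the $2(t-1)$ terms $|E_i|$ and $|E_j|$, exactly one is $|E_s|$. By (3), each of the others is at most $(\delta/t)|E_s|$. Hence $F_T(N_i)\le p(1+3\delta)|E_s|$. ∎

**Lemma 11.** *From 3-CNF formulas $\varphi_1,\dots,\varphi_t$ with $m$ clauses each, one can build in polynomial time graphs $\Gamma_1,\dots,\Gamma_t$ on $q=O(m(m+\log(t/\delta)))$ vertices such that $s$ is dominant whenever $\varphi_s$ is the only satisfiable formula.*

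*Proof.* Let $H_j$ have one vertex for each of the $3m$ literal occurrences in $\varphi_j$. Join two occurrences if they lie in the same clause or are complementary. The independence number of $H_j$ is $m$ if $\varphi_j$ is satisfiable, and at most $m-1$ otherwise.

Let $k$ be least with $\lambda:=(3/2)^k-1\ge8^mt/\delta$. Obtain $\Gamma_j$ by replacing each vertex of $H_j$ with $k$ nonadjacent copies, and each edge with a complete bipartite graph. Then $q=3mk$. Passing from vertex covers to their complements gives
$$\omega(\Gamma_j)=2^q\sum_{I\text{ independent in }\Gamma_j}2^{-|I|}=2^q\sum_{J\text{ independent in }H_j}\lambda^{|J|}.$$
This is at least $2^q\lambda^m$ if $\varphi_j$ is satisfiable. Otherwise it is at most $2^q8^m\lambda^{m-1}\le(\delta/t)2^q\lambda^m$. ∎

*Proof of Theorem 5.* An aggregation algorithm yields an eliminator as follows. Given $\varphi_1,\dots,\varphi_t$, build $T$ by Lemma 11 and Definition 6. Run the algorithm to obtain $N$, and name $\sigma(N)$.

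Suppose $\varphi_s$ is the only satisfiable formula, and put $\rho=(t-1)/(1+3\delta)$. By Lemmas 9–11,
$$\sigma(N)=s\quad\Longrightarrow\quad F_T(N)\ge\rho\cdot\mathrm{OPT}>0. \tag{5}$$

(a) Choose $\delta$ with $\rho>t-1-\varepsilon$. By (5), an algorithm with ratio $t-1-\varepsilon$ never names $s$. Lemma 2(a) applies.

(b) Take $\delta$ small enough that $\rho>1$, and let $\pi$ be the probability of naming $s$. Every output costs at least $\mathrm{OPT}$. So (5) and the assumed ratio give $1+\pi(\rho-1)\le2-2/t-\varepsilon$, that is,
$$\pi\le\frac{(t-2)/t-\varepsilon}{\rho-1}.$$
As $\delta\to0$, the right side tends to $\frac1t-\frac{\varepsilon}{t-2}$. For a sufficiently small constant $\delta$, Lemma 2(b) applies with $\theta=\frac{\varepsilon}{2(t-2)}$.

(c) Take $t=m^7$ and $\delta=1/3$, so that $\rho=(t-1)/2$. Then $q=O(m^2)$, $g=O(m^4)$ and $\ell=O(m^2)$, so $n=O(m^6)$. Hence
$$\|T\|\le t\,n\,2^{4h+4}=O(t^3m^6\log^2t)=o(t^4).$$
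For large $m$ we have $\|T\|^{1/4}<\rho$, and we conclude as in (a).

The structural restrictions follow from Definition 6 and from Proposition 13 in the appendix. ∎

Lemma 10 bounds $\mathrm{OPT}$ by the cost of an input. Theorem 5 therefore also holds if the algorithm and the optimum are both confined to a class of acyclic CP-nets that contains the inputs. Examples are the CP-nets following the inputs' common attribute order, and the inputs themselves.

## 6 Counting Only Reversed Pairs

For $p=0$, an aggregate is not charged for leaving a pair unordered. This makes approximation much harder, and the exponential upper bound of Proposition 4 is nearly the best possible.

**Theorem 12.** *Let $p=0$, and fix $t\ge2$ and $\varepsilon>0$. No deterministic polynomial-time algorithm has ratio $2^{n^{1-\varepsilon}}$ unless P = NP, and no randomized one does unless NP = RP. This holds even if the inputs share a topological order and have at most four parents per attribute.*

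*Proof.* We build an eliminator for two formulas $\varphi_1,\varphi_2$ with $m$ clauses each. Rename variables so that their variable sets $X_1,X_2$ are disjoint.

*The instance.* The attributes are the variables in $X_1\cup X_2$, an attribute $V$, and groups $L_{i,\alpha}$ of $\ell$ leaves each, for $1\le i\le m$ and $\alpha\in\{0,1\}$. There are $r=2m\ell$ leaves and $n_0\le6m+1$ other attributes.

Put $\beta_1=0$ and $\beta_2=1$. In $N_s$, for $s\in\{1,2\}$:

- all variables prefer $1$;
- $V$ prefers $\beta_s$;
- the leaves of $L_{i,\alpha}$ prefer $1$ if and only if $V=\alpha$ and the $i$-th clause of $\varphi_s$ is satisfied.

Any further inputs are copies of $N_2$. The inputs disagree on a swap, so $\mathrm{OPT}>0$. Suppose from now on that $\varphi_s$ is the only satisfiable formula.

*A cheap solution.* Let $N^\circ$ be the CP-net without edges in which the variables prefer $1$, $V$ prefers $\beta_s$, and all leaves prefer $0$. Let $j\in\{1,2\}$, and consider a pair with $(x,y)\in R(N^\circ)$ and $(y,x)\in R(N_j)$. Each leaf has one of the three patterns $(0,0)$, $(1,1)$, $(1,0)$ in $(x,y)$.

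The variables prefer $1$ in both CP-nets, so neither improving sequence flips them. If $j=s$, the same holds for $V$, and the group $L_{1,1-x_V}$ prefers $0$ throughout the sequence in $N_j$. If $j\ne s$, the variables falsify some clause $i$ of $\varphi_j$, and $L_{i,0}$ prefers $0$ throughout that sequence.

In either case, the non-leaf values of $x$ determine a group on which $x$ and $y$ must agree. Therefore
$$\mathrm{OPT}\le F_T(N^\circ)\le t\,4^{n_0}\,3^r\,(2/3)^\ell. \tag{6}$$

*Naming an index.* Let $N$ be the algorithm's output and let $d=|Pa(N,V)|$. The algorithm writes down $2^d$ rules for $V$, so $d=O(\log n)$.

Call $j\in\{1,2\}$ *exposed* if every assignment to $Pa(N,V)\cap X_j$ extends to a context in which $V$ prefers $1-\beta_j$ in $N$. If $1$ is not exposed, some assignment to $Pa(N,V)\cap X_1$ forces $V$ to prefer $\beta_1=1-\beta_2$. Since $X_1$ and $X_2$ are disjoint, $2$ is then exposed. The eliminator reads the CPT of $V$ and names an exposed index.

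*The cost of naming $s$.* Suppose $s$ is exposed. Then we can fix all variables and all parents of $V$ so that $\varphi_s$ is satisfied and $V$ prefers $1-\beta_s$ in $N$. Also fix $V=\beta_s$.

At least $r-d$ leaves remain unfixed, and $N$ induces an acyclic CP-net on them. Apply Lemma 1(b) to it, and append the flip of $V$ to each sequence. This gives at least $3^{r-d}$ pairs $(x,y)\in R(N)$.

For each such pair, $(y,x)\in R(N_s)$. Indeed, $N_s$ can flip $V$ back to $\beta_s$. Since $\varphi_s$ is satisfied, every leaf prefers different values before and after that flip, so it can be given its value in $x$. Thus $F_T(N)\ge3^{r-d}$, and (6) gives
$$\frac{F_T(N)}{\mathrm{OPT}}\ \ge\ \frac{(3/2)^\ell}{t\,4^{n_0}\,3^d}.$$

Take $\ell=m^c$ for an integer $c\ge2$ with $c/(c+1)>1-\varepsilon$. Then $n=\Theta(m^{c+1})$, and the right side exceeds $4\cdot2^{n^{1-\varepsilon}}$ for large $m$. A deterministic algorithm with the stated ratio therefore never names $s$. By Markov's inequality, a randomized one names $s$ with probability at most $1/4$. Lemma 2, applied to lists of two formulas, completes the proof. ∎

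## 7 Conclusions

For acyclic CP-nets and $p\in[1/2,1]$, the all-pairs objective has exact approximation thresholds for every fixed $t\ge3$. They are $t-1$ for deterministic algorithms if P ≠ NP, and $2-2/t$ for randomized algorithms if NP ≠ RP. The gap between them is consistent with the conjecture P = BPP, since derandomizing the random dictator would require a way to recognize a good choice.

For positive penalties, the hardness is already present when only one CPT is in dispute. Better algorithms for swaps do not remove it: on our hard instances the swap optimum is one of the inputs, and in general it can be exponentially worse than the all-pairs optimum.

Three questions remain open. First, Lemma 9 uses the acyclicity of the output, and we do not know whether consistent CP-nets with cyclic dependencies permit better ratios. Second, our instances have $O(\log t)$ parents per attribute, which leaves room for better algorithms on tree-structured inputs. Third, for $0<p<1/2$ our upper and lower bounds differ by the factor $1/(2p)$.

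## References

Agrawal, M.; and Arvind, V. 1996. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science* 158.

Ali, A. M. H.; Hamilton, H. J.; Rayner, E.; Yang, B.; and Zilles, S. 2021. Aggregating preferences represented by conditional preference networks. In *ADT*.

Ali, A. M. H.; Yang, B.; and Zilles, S. 2024. Approximation algorithms for preference aggregation using CP-nets. In *AAAI*. arXiv:2312.09162.

Beigel, R.; Kummer, M.; and Stephan, F. 1995. Approximable sets. *Information and Computation* 120.

Boutilier, C.; Brafman, R. I.; Domshlak, C.; Hoos, H. H.; and Poole, D. 2004. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research* 21.

Brandenburg, F. J.; Gleißner, A.; and Hofmeier, A. 2011. Comparing and aggregating partial orders with Kendall tau distances. Technical Report MIP-1102, University of Passau.

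Endriss, U.; and Grandi, U. 2014. Binary aggregation by selection of the most representative voter. In *AAAI*.

Fagin, R.; Kumar, R.; Mahdian, M.; Sivakumar, D.; and Vee, E. 2006. Comparing partial rankings. *SIAM Journal on Discrete Mathematics* 20.

Kenyon-Mathieu, C.; and Schudy, W. 2007. How to rank with few errors. In *STOC*.

Lang, J. 2007. Vote and aggregation in combinatorial domains with structured preferences. In *IJCAI*.

Loreggia, A.; Mattei, N.; Rossi, F.; and Venable, K. B. 2018. On the distance between CP-nets. In *AAMAS*.

Lukasiewicz, T.; and Malizia, E. 2019. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence* 272.

Madarasi, P. 2026. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

Meir, R.; Sandomirskiy, F.; and Tennenholtz, M. 2020. Representative committees of peers. arXiv:2006.07837.

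Ogihara, M. 1995. Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24.

Peters, D. 2026. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Rossi, F.; Venable, K. B.; and Walsh, T. 2004. mCP nets: Representing and reasoning with preferences of multiple agents. In *AAAI*.

Selman, A. L. 1979. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* 13.

Sinclair, A. 1993. *Algorithms for Random Generation and Counting: A Markov Chain Approach*. Birkhäuser.

## Appendix: Dominance Testing in the Hard Instances

Lemma 8 decides dominance for typical pairs. The following proposition covers all pairs.

**Proposition 13.** *For the CP-nets of Definition 6, whether $(x,y)\in R(N_j)$ can be decided in time polynomial in $\|T\|$.*

*Proof.* Assume $x\ne y$. Suppose first that $x_A\in D$.

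- If $y_A\notin D$, then $(x,y)\in R(N_j)$ exactly if $x_B\le y_B$, by Lemma 8.
- If $y_A\in D$, then every improving sequence from $x$ to $y$ stays in $D$, by Lemma 7(a). All preferences are constant there, so we check each attribute separately.

Now suppose $x_A\notin D$. Every improving sequence from $x$ avoids $D$, so $x_G\le y_G$ is necessary, and we assume it.

Call an assignment to $A\cup Z\cup\{C\}$ a *control state*. There are $2^{4h+2}$ control states, which is polynomial in $t$. These attributes have no parents outside their own set, so their improving flips form an acyclic graph on the control states.

Leaves have no children. Hence an improving sequence on the non-leaf attributes from $x$ to $y$ extends to one on all attributes exactly if every leaf $X$ with $x_X\ne y_X$ prefers $y_X$ at some point of it.

Outside $D$, divide the control states into $t+4$ kinds: idle states, non-idle states with top state in $U$, starts, the $s$-finish for each $s$, and all others. Except at a finish, the kind determines the preferences of all leaves. At a finish, these preferences are monotone functions of the values of $G$.

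A path of control states outside $D$ contains at most one finish, because $Z$ only rises and no state repeats. We may therefore perform all flips of $G$ at that finish, or at any point if there is none. Nothing is lost by doing so: by monotonicity, a value that a leaf prefers at an intermediate assignment to $G$ is also preferred at $x_G$ or at $y_G$.

Whether a path of control states can be completed thus depends only on the set of kinds it visits, and this is easy to check. At most $16(t+1)$ such sets can occur. A breadth-first search over pairs consisting of a control state and a set of visited kinds decides dominance. ∎
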